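\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,algpseudocode,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\allowdisplaybreaks

\begin{document}
\title{Beyond Reveal-or-Obscure: Sharp Trade-offs for Differentially Private Sampling of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number $n$ of i.i.d.\ observations needed to release one $\epsilon$-differentially private sample whose law is within total variation distance $\alpha$ of an unknown distribution on $k$ letters. The reveal-or-obscure (ROO) algorithm of Tasnim \textit{et al.}~\cite{roo} uses about $(k-1)/(\alpha(e^\epsilon-1))$ observations. Bi \textit{et al.}~\cite{bi} found the optimal constant in the joint limit $k\to\infty$, $\epsilon\to0$, $\alpha\to0$. We prove three sharp results, each of which needs only one limit. First, for every $k\ge2$ and $\alpha\le1/50$, the sampling complexity lies between $C_k/(\alpha(e^\epsilon-1))$ and $\lceil C_k/(\alpha\epsilon)\rceil$, where $C_k<0.155k$ is given in closed form. Second, ROO is optimal as $\epsilon\to\infty$, uniformly in $k$. Third, for every fixed $\epsilon$ and every limiting ratio $n/k$, the minimax error converges as $k\to\infty$ to a single-letter Poisson formula. This formula yields samplers that improve on both~\cite{roo} and~\cite{bi}, by about $46\%$ at $\epsilon=3$ and small $\alpha$.
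\end{abstract}

\section{Introduction}
A curator of sensitive records is often asked for artificial records that resemble them. The most basic form of this request is for a single record, distributed almost like a fresh draw from the population and released under differential privacy (DP)~\cite{dwork}. This task is called DP sampling~\cite{rsss}.

For an alphabet of size $k$, Tasnim \textit{et al.}~\cite{roo} analyzed reveal-or-obscure (ROO), which outputs either a random record or a uniformly random letter. Its sampling complexity has the optimal order for $\epsilon\le1$, so what remains to be found is the exact trade-off. Bi \textit{et al.}~\cite{bi} showed that ROO uses about $6.5$ times too many records when the alphabet is large, privacy is strong, and the error is small. Their bounds match only when all three conditions hold in the limit. They do not determine the trade-off for a fixed alphabet, a fixed privacy level, or a fixed error. We address each of these cases.

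\textbf{Main Contributions.}
\begin{itemize}
\item We give an explicit sampler, letter-specific obscuring (LSO), that attains the optimal high-privacy constant $C_k$ for \emph{every} alphabet size. For $\alpha\le1/50$, the upper and lower bounds contain no asymptotic terms and differ, up to rounding, by the factor $(e^\epsilon-1)/\epsilon$ (Theorem~\ref{th:lso}).
\item We prove that the sampling complexity of ROO is optimal, including its constant, as $\epsilon\to\infty$ (Theorem~\ref{th:low}).
\item We determine the limiting minimax error on large alphabets for \emph{every} $\epsilon$ and \emph{every} ratio $n/k$ (Theorem~\ref{th:single}).
\item For small $\epsilon$, we evaluate this limit up to a term exponentially small in $1/\epsilon$. For $\epsilon\ge2$, we derive an explicit constant below those of~\cite{roo} and~\cite{bi} (Theorem~\ref{th:eval}).
\end{itemize}

\textbf{Related Work.}
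Raskhodnikova \textit{et al.}~\cite{rsss} introduced DP sampling and showed that its complexity on $k$ letters is $\Theta(k/(\alpha\epsilon))$ for $\epsilon\le1$ and $\alpha\le1/50$. Cheu and Nayak~\cite{cheu} lowered the constant using subsampled randomized response, and~\cite{roo} gave the exact analysis of that mechanism. Gaussian and product distributions are treated in~\cite{ghazi}. In the local model, where the input is an entire distribution, Park \textit{et al.}~\cite{park} found exactly minimax samplers.

The closest work is~\cite{bi}, from which we take two ideas: weights that grow first exponentially and then linearly in the count, and the tuning of weights so that their excess and shortfall balance. The lower bound in Theorem~\ref{th:lso} is a version of the hidden-set argument of~\cite{rsss}, sharpened in~\cite{bi}. The new part of that theorem is a sampler that meets the bound for each $k$. We also use symmetrization and Poissonization as in~\cite{rsss}, multilinear extensions~\cite{owen}, the exponential mechanism~\cite{mt}, and the loss function of quantile regression~\cite{kb}.

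\section{Problem Setup}
Let $[k]=\{1,\dots,k\}$ with $k\ge2$. A dataset $X^n$ consists of $n\ge1$ independent draws from an unknown distribution $P$ on $[k]$, and $N_y$ is the number of them equal to $y$. A sampler is a randomized map $\cA:[k]^n\to[k]$. We write $Q$ for the law of $\cA(X^n)$, averaged over the data and the randomness of $\cA$. Logarithms are natural, $b^\pm=\max\{\pm b,0\}$, and
\begin{align*}
\gamma=e^\epsilon-1 .
\end{align*}

\begin{definition}[Accuracy~\cite{axelrod,rsss}]
A sampler is $\alpha$-accurate if $d_{TV}(Q,P)=\frac12\sum_y|Q(y)-P(y)|\le\alpha$ for every $P$ on $[k]$.
\end{definition}

\begin{definition}[Differential Privacy~\cite{dwork}]
A sampler is $\epsilon$-DP if $\Pr\{\cA(x^n)=y\}\le e^\epsilon\Pr\{\cA(\tilde x^n)=y\}$ for all $y$ whenever $x^n$ and $\tilde x^n$ are neighbors, meaning that they differ in at most one entry.
\end{definition}

Let $\alpha^*(n,k,\epsilon)$ be the infimum of $\sup_Pd_{TV}(Q,P)$ over $\epsilon$-DP samplers. The sampling complexity $n^*(k,\alpha,\epsilon)$ is the least $n$ for which an $\epsilon$-DP, $\alpha$-accurate sampler exists. By Theorem~1 of~\cite{roo}, for $\alpha<1-1/k$,
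\begin{align}\label{eq:roo}
n^*\le\lceil n_{\rm ROO}\rceil,\qquad n_{\rm ROO}=\frac{k(1-\alpha)-1}{\alpha\gamma}.
\end{align}
To state the result of~\cite{bi}, define
\begin{align}\label{eq:psi}
\psi(\tau)=\max_{0\le u\le\tau}\frac{u}{1+ue^{1+u}} .
\end{align}
The ratio increases up to the root $u_\star\approx0.4777$ of $u^2e^{1+u}=1$ and then decreases. Its maximum is $C_\star\approx0.1544$. Theorem~4(b) of~\cite{bi} states that, as $k\to\infty$ and $n\epsilon/k\to\infty$,
\begin{align}\label{eq:bi}
(1-o(1))\frac{C_\star k}{n\gamma}\le\alpha^*\le(1+o(1))\frac{C_\star k}{n\epsilon}.
\end{align}
We use~\eqref{eq:roo} and~\eqref{eq:bi} only for comparison.

\section{Letter-Specific Obscuring (LSO)}
Let $W$ be the Lambert function, the inverse of $u\mapsto ue^u$ on $[0,\infty)$, and set
\begin{align}\label{eq:Ck}
C_k=\max_{r\in[k-1]}\ r\,W\!\left(\frac{k-r}{er}\right).
\end{align}
For example, $C_2\approx0.278$, $C_3\approx0.463$, and $C_9\approx1.389$. If $r$ attains the maximum and $u=C_k/r$, then $C_k/k=u/(1+ue^{1+u})$. Hence $C_k\le C_\star k$.

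The sampler of~\cite{bi} tunes one parameter, shared by all letters, to the dataset. This tuning uses part of the privacy budget, and the cost is shown to vanish only asymptotically. Algorithm~1 instead gives each letter $y$ its own parameter $d_y$, computed from the counts of the \emph{other} letters. The weight $v_y$ is then non-decreasing in every count. Replacing a record raises one count and lowers another, so the two effects on $v_y$ have opposite signs and the tuning costs no privacy. Frequent letters absorb the normalization.

\vspace{5pt}
\noindent\textbf{Algorithm 1:} Letter-Specific Obscuring (LSO)
\begin{algorithmic}[1]
\Require Dataset $x^n$, alphabet size $k$, budget $\epsilon$
\Ensure Sample $y$
\State Set $T=n\epsilon$, $t_y=\epsilon N_y$, and $u_y=\min\{t_y,1\}$;
\State For $r=0,\dots,k-1$, set $L_r=\big(\log\frac{k-r}{eC_k}\big)^+$;
\State Compute $d_y=\E[L_{S_{-y}}]$, where $S_{-y}=\sum_{z\ne y}B_z$ and the $B_z$ are independent Bernoulli$(u_z)$ variables;
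\State Set $v_y=\min\{e^{t_y-1-d_y},\ \max\{t_y,1\}\}$;
\State Set $h_y=(t_y-3.2)^+$, $H=\sum_yh_y$, $\Delta=T-\sum_yv_y$;
\State \textbf{return} $y$ with probability $q_y/T$, where $q_y=v_y+\Delta h_y/H$;
\end{algorithmic}
\vspace{5pt}

Each $d_y$ can be computed by repeated convolution in $O(k^2)$ operations.

\begin{theorem}\label{th:lso}
Let $k\ge2$, $\epsilon>0$, and $n\epsilon\ge50C_k$. Then Algorithm~1 is $\epsilon$-DP and $C_k/(n\epsilon)$-accurate, while $\alpha^*(n,k,\epsilon)\ge C_k/(n\gamma)$. Moreover, for every $\alpha\in(0,1/50]$,
\begin{align}\label{eq:main}
\frac{C_k}{\alpha(e^\epsilon-1)}\le n^*(k,\alpha,\epsilon)\le\left\lceil\frac{C_k}{\alpha\epsilon}\right\rceil .
\end{align}
\end{theorem}

Thus $n^*\sim C_k/(\alpha\epsilon)$ as $\epsilon\to0$, uniformly in $k$ and in $\alpha\le1/50$. Consider the parameters $k=9$, $n=1000$, $\epsilon=0.1$ used in~\cite{roo}. ROO and its data-specific variant both have worst-case error about $0.070$. Theorem~\ref{th:lso} shows that LSO has error at most $0.0139$, and that no sampler can guarantee less than $0.0132$.

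The advantage over ROO disappears when privacy is weak.

\begin{theorem}\label{th:low}
For all $k\ge2$, $\epsilon>0$, and $\alpha\in(0,1)$,
\begin{align*}
n^*(k,\alpha,\epsilon)\ge\frac{(k-1)(1-\alpha-15\gamma^{-1/4})}{\alpha\gamma}.
\end{align*}
\end{theorem}

Since $n_{\rm ROO}\le(k-1)(1-\alpha)/(\alpha\gamma)$, the bound~\eqref{eq:roo} is optimal up to rounding and a factor $1+O(e^{-\epsilon/4})$ as $\epsilon\to\infty$. This holds uniformly in $k$ and in $\alpha$ bounded away from $1$. Appendices~\ref{app:lso} and~\ref{app:low} contain the two proofs.

\section{Balanced-Weight Sampling (BWS)}
We now fix an arbitrary $\epsilon$. The guarantees for LSO and for the sampler of~\cite{bi} come from staying close to the empirical distribution on every dataset. Accuracy requires closeness only on average, and at fixed $\epsilon$ this difference matters.

Let $\cW_\epsilon$ be the convex cone of weight functions $w:\{0,1,\dots\}\to[0,\infty)$ such that $w(m')\le e^\epsilon w(m)$ whenever $|m-m'|=1$. Define the Poisson bias of $w$ and an asymmetric loss by
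\begin{align*}
b_w(\lambda)&=\E[w(\Poi(\lambda))]-\lambda,\\
\ell_s(b)&=s\,b^++(1-s)\,b^-,\qquad s\in[0,1].
\end{align*}
The bias is finite because $w(m)\le w(0)e^{\epsilon m}$. Let $\cM_\rho$ be the set of finitely supported probability measures on $[0,\infty)$ with mean at most $\rho$, and put
\begin{align}
J_s(w)&=\sup_{\mu\in\cM_\rho}\frac1\rho\int\ell_s(b_w(\lambda))\,d\mu(\lambda),\notag\\
\Phi_\epsilon(\rho)&=\sup_{s\in[0,1]}\ \inf_{w\in\cW_\epsilon}J_s(w).\label{eq:Phi}
\end{align}
This formula involves the count of a single letter, and its inner minimization is convex. Algorithm~2 attains it, using a finite family $\cF$ built from near-minimizers in~\eqref{eq:Phi}.

\vspace{5pt}
\noindent\textbf{Algorithm 2:} Balanced-Weight Sampling (BWS)
\begin{algorithmic}[1]
\Require Dataset $x^n$, finite family $\cF$ of weight functions
\Ensure Sample $y$
\State For each $w\in\cF$, compute $Z_w=\sum_yw(N_y)$;
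\State Pick $w$ with probability $\pi_w\propto\exp(-n^{-3/4}|Z_w-n|)$;
\State \textbf{return} $y$ with probability $w(N_y)/Z_w$;
\end{algorithmic}
\vspace{5pt}

\begin{theorem}\label{th:single}
Fix $\epsilon,\rho>0$. If $k\to\infty$ and $n/k\to\rho$, then
\begin{align*}
\alpha^*(n,k,\epsilon)\to\Phi_\epsilon(\rho).
\end{align*}
For every $\alpha>\Phi_\epsilon(\rho)$ there is a family $\cF$, independent of $k$, with which Algorithm~2 is $\epsilon$-DP and $\alpha$-accurate for all large $k$.
\end{theorem}

A sampler may ignore records. Hence, for large $k$, we have $n^*\le\lceil\rho k\rceil$ if $\Phi_\epsilon(\rho)<\alpha$, and $n^*>\rho k$ if $\Phi_\epsilon(\rho)>\alpha$. We outline the argument here and give it in full in Appendix~\ref{app:single}.

\begin{IEEEproof}[Proof Sketch]
The positive and negative parts of $Q-P$ have equal mass, so for every $s$,
\begin{align}\label{eq:pinball}
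d_{TV}(Q,P)=\sum_y\ell_s(Q(y)-P(y)).
\end{align}
For the lower bound, we draw the masses of the letters independently from a least favorable $\mu$. Given the other masses, an arbitrary DP sampler acts on one letter like a member of $\cW_\epsilon$. For the upper bound, we join near-optimal weights for $s=0,\dots,1$ into a path. The total weight is too large at one end and too small at the other. Where it is balanced, the identity~\eqref{eq:pinball} applies and bounds the error. Step~2 finds such a point at a vanishing privacy cost.
\end{IEEEproof}

\subsection{Utility of BWS}
The next theorem, proved in Appendix~\ref{app:eval}, gives explicit bounds on~\eqref{eq:Phi}.

\begin{theorem}\label{th:eval}
The following hold for every $\rho>0$.

(a) For all $\epsilon>0$,
\begin{align*}
\frac{\psi(\rho\gamma)}{\rho\gamma}\le\Phi_\epsilon(\rho)\le\frac{\psi(\rho\epsilon)}{\rho\epsilon}.
\end{align*}

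(b) There is an absolute constant $c>0$ such that, for $\epsilon\le c$,
\begin{align*}
\Phi_\epsilon(\rho)\le\frac{\psi(\rho\gamma)+e^{-c/\epsilon}}{\rho\gamma}.
\end{align*}

(c) For $\epsilon\ge2$, we have $\Phi_\epsilon(\rho)\le D_\epsilon/\rho$, where
\begin{align*}
D_\epsilon=\big(\sqrt{e^\epsilon+1}+\sqrt2\big)^{-2}.
\end{align*}
\end{theorem}

Part (a) gives the whole high-privacy trade-off curve. For fixed $\alpha\in(0,1)$, letting $k\to\infty$ and then $\epsilon\to0$,
\begin{align*}
\frac{\epsilon\,n^*}{k}\to
\begin{cases}
C_\star/\alpha,&\alpha\le C_\star/u_\star\approx0.323,\\[2pt]
W\!\big(\frac{1-\alpha}{e\alpha}\big),&\text{otherwise.}
\end{cases}
\end{align*}
The two sides of~\eqref{eq:bi} differ by a factor $1+\Theta(\epsilon)$ for small $\epsilon$. For $\rho\gamma\ge u_\star$, part (b) shows that the lower side is correct up to a factor $1+O(e^{-c/\epsilon})$.

By part (c), on large alphabets it suffices to take any multiple of $k/\alpha$ larger than $D_\epsilon$. For small $\alpha$, the corresponding multiples in~\cite{roo} and~\cite{bi} are $1/\gamma$ and $C_\star/\epsilon$. Both exceed $D_\epsilon$ for all $\epsilon\ge2$, since $1/D_\epsilon>e^\epsilon+2\sqrt2e^{\epsilon/2}>7\epsilon$ in this range. At $\epsilon=3$ they are $0.0524$ and $0.0515$, whereas $D_3\approx0.0277$.

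\section{Conclusion}
We found the optimal constant of DP sampling on every finite alphabet in both the high-privacy and the low-privacy limit, and the optimal error on large alphabets at every privacy level. When $k$ and $\epsilon$ are both fixed, our bounds do not match exactly. We also do not have a closed form for $\Phi_\epsilon$ at intermediate $\epsilon$, or a rate of convergence in Theorem~\ref{th:single}.

\appendix
Three auxiliary lemmas are stated and proved in Appendix~\ref{app:add}. They do not depend on the theorems.

\subsection{Proof of Theorem~\ref{th:lso}}\label{app:lso}
The $r$-th term in~\eqref{eq:Ck} is the root of the decreasing function $C\mapsto r\log\frac{k-r}{eC}-C$. Therefore
\begin{align}\label{eq:root}
r\log\frac{k-r}{eC_k}\le C_k\quad\text{for all }r\in[k-1],
\end{align}
with equality for some $r$. Take $r=\lfloor k/2\rfloor$ and $\theta=r/k\in[\frac13,\frac12]$. At $C=k/e^2$ the function equals $k[\theta(1+\log(1-\theta))-e^{-2}]$. This is concave in $\theta$ and positive at $\frac13$ and $\frac12$, so $C_k\ge k/e^2$.

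It follows that $0\le d_y\le\max_rL_r\le1$. Call $y$ \emph{heavy} if $t_y>3.2$ and \emph{light} otherwise. Since $e^{t-2}\ge t$ for $t\ge3.2$, every heavy letter has $v_y=t_y$. Also $T\ge C_k+49k/e^2\ge C_k+6.4k$, so
\begin{align}\label{eq:H}
H\ge T-3.2k\ge C_k+3.2k .
\end{align}
In particular, some letter $y_0$ is heavy. The analysis below applies to every real vector $t\ge0$ with sum $T$.

\textbf{Utility Analysis.}
We first show that
\begin{align}
(v_y-t_y)^+&\le(1-u_y)e^{-1-d_y},\label{eq:exc}\\
(t_y-v_y)^+&\le u_yd_y.\label{eq:def}
\end{align}
If $t_y\ge1$, then $t_y-d_y\le v_y\le t_y$, which gives both. If $t_y<1$, then $v_y=e^{t_y-1-d_y}$. Convexity gives $v_y\le(1-t_y)e^{-1-d_y}+t_y$, and $e^{t_y-1}\ge t_y$ gives $v_y\ge t_ye^{-d_y}\ge t_y-t_yd_y$.

Let $E_+$ and $E_-$ be the sums over $y$ of the left sides of~\eqref{eq:exc} and~\eqref{eq:def}, and let $S=\sum_zB_z$. Note that $B_y$ is independent of $S_{-y}$ and that $e^{-1-L_r}\le C_k/(k-r)$. By Jensen's inequality,
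\begin{align*}
E_+\le\E\sum_y(1-B_y)\frac{C_k}{k-S_{-y}}\le C_k,
\end{align*}
because exactly $k-S$ letters have $B_y=0$, and each has $S_{-y}=S$. The letter $y_0$ has $B_{y_0}=1$ and contributes nothing to $E_-$. Hence, by~\eqref{eq:root},
\begin{align*}
E_-\le\E\sum_{y\ne y_0}B_yL_{S_{-y}}=\E[(S-1)L_{S-1}]\le C_k .
\end{align*}
Since $\Delta=E_--E_+$, we have $|\Delta|\le C_k$. By~\eqref{eq:H}, $\kappa=\Delta/H$ satisfies $|\kappa|<1$. Light letters have $q_y=v_y>0$, and heavy letters have
\begin{align}\label{eq:heavy}
q_y=3.2+h_y(1+\kappa)>0 .
\end{align}
As $\sum_yq_y=T$, the algorithm is well defined. Finally,
\begin{align*}
\sum_y|q_y-t_y|&\le E_++E_-+|\Delta|\\
&=2\max\{E_+,E_-\}\le2C_k .
\end{align*}
On every dataset, the output law is therefore within $C_k/T$ of the empirical distribution $t/T$. The latter has mean $P$, so convexity gives $d_{TV}(Q,P)\le C_k/(n\epsilon)$.

\textbf{Privacy Analysis.}
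Regard $v_y$ as a function of $t\in[0,\infty)^k$. The parameter $d_y$ does not depend on $t_y$. It is affine in each $u_z$ with $z\ne y$, and its slope is an average of differences $L_{r+1}-L_r\in[-\log2,0]$. Thus $t_y-1-d_y$ is non-decreasing and $1$-Lipschitz in each coordinate of $t$. The same holds for $\log\max\{t_y,1\}$, and so for their minimum $\log v_y$. Raising one coordinate by $\delta$ and lowering another by $\delta$ therefore changes $\log v_y$ by at most $\delta$.

Two neighbors with different counts are joined by a segment along which one coordinate of $t$ rises and another falls, both at unit speed, for time $\epsilon$. All quantities are Lipschitz along this segment. We use primes for their derivatives, which exist almost everywhere. The set of heavy letters changes at most twice, so it suffices to prove $|q_y'|\le q_y$ on each piece where this set is constant.

For light $y$, this is the bound $|v_y'|\le v_y$ just proved. Next, $\Delta$ is the sum of $t_z-v_z$ over at most $k-1$ light letters, each with $v_z\le3.2$. Hence $|\Delta'|\le1+3.2(k-1)$. Using $|H'|\le1$ and~\eqref{eq:H},
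\begin{align*}
|\kappa'|\le\frac{|\Delta'|+1}{H}\le\frac{3.2k}{H}\le1-\frac{C_k}{H}\le1+\kappa .
\end{align*}
For heavy $y$, \eqref{eq:heavy} now gives $|q_y'|\le2+h_y(1+\kappa)\le q_y$. Integrating along the segment proves $\epsilon$-DP.

\textbf{Lower Bound.}
Let $r$ attain equality in~\eqref{eq:root}. Apply Lemma~\ref{lm:hidden} with $t=1+C_k/r$ and $T=\max\{n\gamma,r+C_k\}$. Then $e^t/(k-r)=1/C_k$, so every $\epsilon$-DP, $\alpha$-accurate sampler satisfies
\begin{align*}
\alpha\max\{n\gamma,\,r+C_k\}\ge C_k .
\end{align*}
We have $r+C_k\le(e^2+1)C_k<50C_k$. If either $n\epsilon\ge50C_k$ or $\alpha\le1/50$, the maximum must therefore be $n\gamma$. This proves both lower bounds. The upper bound in~\eqref{eq:main} follows by running Algorithm~1 with $n=\lceil C_k/(\alpha\epsilon)\rceil$.

\subsection{Proof of Theorem~\ref{th:low}}\label{app:low}
Take an $\epsilon$-DP, $\alpha$-accurate sampler, symmetrized as in Lemma~\ref{lm:one}(b). Put $\eta=\gamma^{-1/4}$ and $\theta=n\alpha\gamma/(k-1)$. We must show that $\theta\ge1-\alpha-15\eta$, so we may assume $\eta\le1/15$ and $\theta\le1$. The latter means $n\alpha/(k-1)\le\eta^4$.

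Set $p_1=\eta^2/n$, $p_2=1/(2n)$, and
\begin{align*}
g_1&=\big\lfloor\min\{\eta(k-1),\,(1-\eta)(1-p_1)/p_1\}\big\rfloor,\\
g_2&=\big\lfloor\eta\min\{k-1,n\}\big\rfloor .
\end{align*}
Since $g_1+g_2\le2\eta(k-1)<k-1$, we can choose disjoint groups of $g_1$ and $g_2$ letters in $\{2,\dots,k-1\}$. Let $R$ give mass $p_i/(1-p_i)$ to each letter of group $i$. The two groups have masses at most $1-\eta$ and $\eta$, and we put the remainder on letter $k$. Let $f$ and $F$ be given by Lemma~\ref{lm:one}(a) with $y=1$.

Under $R$, at least $(1-2\eta)(k-1)$ letters, including letter $1$, have mass zero. Under $(1-p_i)R+p_i\delta_1$, letter $1$ and all letters of group $i$ have mass $p_i$. Lemma~\ref{lm:one}(b) gives
\begin{align*}
f(0)&\le\frac{\alpha}{(1-2\eta)(k-1)},\\
\frac{F(p_1)}{p_1}&\ge1-\frac{\alpha}{p_1(g_1+1)}\\
&\ge1-\max\Big\{\eta,\frac{\alpha}{1-2\eta}\Big\}\ge1-\alpha-3\eta,\\
nF(p_2)&\le\frac12+\frac{n\alpha}{g_2+1}\le\frac12+\frac1\eta .
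\end{align*}
For $2\le m\le n$, the probability of $m$ under $\Bin(n,p_1)$ is at most $(p_1/p_2)^2(1-p_2)^{-n}\le8\eta^4$ times its probability under $\Bin(n,p_2)$. For the remaining terms, use $f(1)\le(1+\gamma)f(0)$ and $\Pr\{\Bin(n,p_1)=1\}\le\eta^2$. This yields
\begin{align*}
F(p_1)\le(1+\gamma\eta^2)f(0)+8\eta^4F(p_2).
\end{align*}
Divide by $p_1$ and insert the three bounds:
\begin{align*}
1-\alpha-3\eta\le\theta\,\frac{1+\eta^2}{1-2\eta}+4\eta^2+8\eta\le\theta+12\eta .
\end{align*}
The last step uses $\theta\le1$, $4\eta^2\le\eta$, and $(1+\eta^2)/(1-2\eta)\le1+3\eta$. This proves the claim.

\subsection{Proof of Theorem~\ref{th:single}}\label{app:single}
Write $V_s=\inf_{w\in\cW_\epsilon}J_s(w)$ and $\Phi=\sup_sV_s$. The choice $w=0$ gives $V_s\le1-s$, and $w(m)=m+1/\gamma$ gives $V_0=0$. All $o(1)$ terms refer to $k\to\infty$ and are uniform in $P$ and in the sampler.

\textbf{Lower Bound.}
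Fix $s\in(0,1]$ and $\zeta>0$, and let $G(w,\mu)=\frac1\rho\int\ell_s(b_w)\,d\mu$. We have $\ell_s(b)\ge sb$ and $b_w(\lambda)\ge w(0)e^{-\lambda}-\lambda$. By Jensen's inequality, for $\mu\in\cM_\rho$,
\begin{align}\label{eq:w0}
w(0)\le\rho e^\rho\big(1+G(w,\mu)/s\big).
\end{align}
We use the following form of the minimax theorem~\cite{fan}. Suppose $G$ is convex and continuous in its first argument on a compact convex subset of a Hausdorff topological vector space, and concave in its second argument on a convex set. Then $\min\sup G=\sup\min G$.

The set of $w\in\cW_\epsilon$ with $w(0)\le\rho e^\rho(1+1/s)$ is convex, and compact under pointwise convergence. On it, $G$ is convex in $w$, and continuous by dominated convergence. Also, $G$ is affine in $\mu$. Outside this set, \eqref{eq:w0} gives $G\ge1\ge V_s$. So there is a single $\mu\in\cM_\rho$ with
\begin{align}\label{eq:lfp}
G(w,\mu)\ge V_s-\zeta\quad\text{for all }w\in\cW_\epsilon .
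\end{align}

Let $\bar\lambda$ be the mean of $\mu$. Draw $\lambda_1,\dots,\lambda_{k-1}$ independently from $\mu$, set $\lambda_k=1+k(\rho-\bar\lambda)$, and let $P(y)=\lambda_y/\sum_z\lambda_z$. Consider any $\epsilon$-DP sampler. Fix $y<k$ and condition on $(\lambda_z)_{z\ne y}$. This determines the conditional law $R$ of a record given that it is not $y$. With $f$ from Lemma~\ref{lm:one}(a), the function $w(m)=nf(\min\{m,n\})$ lies in $\cW_\epsilon$, does not depend on $\lambda_y$, and satisfies
\begin{align*}
nQ(y)=\E[w(\Bin(n,P(y)))].
\end{align*}

By Chebyshev's inequality, $|\sum_{z\ne y}\lambda_z-\rho k|\le k^{2/3}$ with probability $1-o(1)$. On this event, $nP(y)=\lambda_y+o(1)$ for each of the finitely many values of $\lambda_y$. The binomial probabilities converge to those of $\Poi(\lambda_y)$ and are at most $(nP(y))^m/m!$. By dominated convergence, the sum of their absolute differences weighted by $e^{\epsilon m}$ is $o(1)$. Since $w(m)\le w(0)e^{\epsilon m}$,
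\begin{align*}
|n(Q(y)-P(y))-b_w(\lambda_y)|\le o(1)\,(1+w(0)).
\end{align*}
The loss $\ell_s$ is $1$-Lipschitz and positively homogeneous. Averaging over $\lambda_y$ and using~\eqref{eq:w0} and~\eqref{eq:lfp}, the conditional mean of $n\ell_s(Q(y)-P(y))$ is at least
\begin{align*}
(\rho-o(1))G(w,\mu)-o(1)\ge\rho(V_s-\zeta)-o(1).
\end{align*}
Outside the event the loss is non-negative. Summing over $y<k$ in~\eqref{eq:pinball} gives $\E[d_{TV}(Q,P)]\ge V_s-\zeta-o(1)$. As $s$ and $\zeta$ were arbitrary, $\liminf\alpha^*\ge\Phi$.

\textbf{Construction of $\cF$.}
Let $c_0=4/\gamma$ and $\zeta=1/I$, where $I\ge2$ is an integer with $\zeta(1+c_0/\rho)<1$. Let $s_i=i\zeta$, and let $\epsilon'<\epsilon$ be as in Lemma~\ref{lm:smooth}. For $0<i<I$, choose $w\in\cW_\epsilon$ with $J_{s_i}(w)\le\Phi+\zeta$, and let $w_i$ be the function $\tilde w$ given by that lemma. Put $w_0(m)=m+c_0$ and $w_I(m)=\zeta(m+c_0)$, both of which lie in $\cW_{\epsilon'}$.

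Join $w_0,\dots,w_I$ by line segments. There is a constant $K$ such that every $w$ on this path satisfies
\begin{gather*}
w\in\cW_{\epsilon'},\qquad w(m)\ge\zeta m,\\
w(0)\le K,\qquad|w(m+1)-w(m)|\le K .
\end{gather*}
Given $P$, put $\lambda_y=nP(y)$ and
\begin{align*}
A_w^\pm=\frac1n\sum_yb_w(\lambda_y)^\pm,\qquad\sigma_w=A_w^+-A_w^- .
\end{align*}
For $0<\beta\le1-\zeta$ and large $k$, the empirical law of $\beta\lambda_1,\dots,\beta\lambda_k$ belongs to $\cM_\rho$. With $\Phi'=\Phi+\zeta(1+c_0/\rho)$, Lemma~\ref{lm:smooth} therefore gives
\begin{align}\label{eq:vertex}
s_iA_{w_i}^++(1-s_i)A_{w_i}^-\le\Phi'+o(1).
\end{align}
This also holds for $i=0$ and $i=I$, since $b_{w_0}\ge0$ and $b_{w_I}\le\zeta c_0$.

The map $w\mapsto s_iA_w^++(1-s_{i+1})A_w^-$ is convex. By~\eqref{eq:vertex}, it is at most $\Phi'+o(1)$ at both $w_i$ and $w_{i+1}$. Its two coefficients sum to $1-\zeta$. Hence, on the whole path,
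\begin{align}\label{eq:path}
(1-\zeta)\min\{A_w^+,A_w^-\}\le\Phi'+o(1).
\end{align}
The imbalance $\sigma_w$ is affine in $w$, and it is bounded on the path uniformly in $P$ and $k$. We have $\sigma_{w_0}>0$, and $\sigma_{w_I}=\zeta(1+c_0k/n)-1<0$ for large $k$. So $\sigma_w$ vanishes somewhere on the path. Subdividing each segment finely enough gives a finite set $\cF$, independent of $P$ and $k$, that always contains a $w$ with $|\sigma_w|\le\zeta$.

\textbf{Privacy Analysis.}
Replacing a record changes at most two counts, each by $1$. It thus changes each $Z_w$ by at most $2K$, and $Z_w\ge\zeta n$ on every dataset. Each term $\pi_ww(N_y)/Z_w$ of the output probability changes by a factor of at most
\begin{align*}
e^{4Kn^{-3/4}}\,e^{\epsilon'}\Big(1+\frac{2K}{\zeta n}\Big),
\end{align*}
which is below $e^\epsilon$ for large $n$.

\textbf{Utility Analysis.}
Extend the dataset to an infinite i.i.d.\ sequence. Let $N_y'$ be the counts among its first $M$ terms, where $M\sim\Poi(n)$ is independent of the sequence. The $N_y'$ are independent $\Poi(\lambda_y)$ variables, and
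\begin{align}\label{eq:couple}
\E\sum_y|w(N_y)-w(N_y')|\le K\,\E|M-n|\le K\sqrt n .
\end{align}
The sum $\sum_yw(N_y')$ has mean $n(1+\sigma_w)$ and variance at most $K^2n$. Therefore
\begin{align}\label{eq:conc}
\E|Z_w-n(1+\sigma_w)|\le2K\sqrt n .
\end{align}
Define the non-random probabilities $\bar\pi_w\propto\exp(-n^{1/4}|\sigma_w|)$. The map from exponents to normalized probabilities is Lipschitz, so~\eqref{eq:conc} gives $\E\|\pi-\bar\pi\|_1=O(n^{-1/4})$. Thus $Q$ is within $o(1)$ of $\sum_w\bar\pi_wQ_w$, where $Q_w(y)=\E[w(N_y)/Z_w]$. The total $\bar\pi$-mass of those $w$ with $|\sigma_w|>2\zeta$ is at most $|\cF|e^{-\zeta n^{1/4}}=o(1)$.

Since $\sum_y|w(N_y)/Z_w-w(N_y)/n|=|Z_w/n-1|$, the bounds~\eqref{eq:couple} and~\eqref{eq:conc} give
\begin{align*}
\|Q_w-P\|_1&\le A_w^++A_w^-+|\sigma_w|+o(1)\\
&=2\min\{A_w^+,A_w^-\}+2|\sigma_w|+o(1).
\end{align*}
With~\eqref{eq:path}, we conclude that
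\begin{align*}
\sup_Pd_{TV}(Q,P)\le\frac{\Phi'}{1-\zeta}+2\zeta+o(1).
\end{align*}
The first two terms tend to $\Phi$ as $I\to\infty$, which completes the proof.

\subsection{Proof of Theorem~\ref{th:eval}}\label{app:eval}
We repeatedly use that $-d\le b_w\le a$, with $a,d\ge0$, implies
\begin{align}\label{eq:band}
J_s(w)\le\max\{sa,(1-s)d\}/\rho .
\end{align}
Since $V_0=V_1=0$, we only consider $0<s<1$.

\textbf{Part (a).}
For $0<u<\rho\gamma$, apply Lemma~\ref{lm:hidden} with $T=n\gamma$, $t=1+u$, and $r=\lfloor ku/(1+u)\rfloor$. Letting $k\to\infty$, Theorem~\ref{th:single} gives $\rho\gamma\,\Phi_\epsilon(\rho)\ge u/(1+ue^{1+u})$. This proves the lower bound.

For the upper bound, put $\tau=\rho\epsilon$ and define $d>0$ by $s/(1-s)=de^{1+d}$. Then
\begin{align}\label{eq:sd}
se^{-1-d}=(1-s)d=\frac{d}{1+de^{1+d}} .
\end{align}
If $d>\tau$, then $V_s\le1-s\le1/(1+\tau e^{1+\tau})\le\psi(\tau)/\tau$. If $d\le\tau$, take the weights of~\cite{bi}, namely $w(m)=g(\epsilon m-1-d)/\epsilon$, where $g(z)=e^z$ for $z\le0$ and $g(z)=1+z$ otherwise. Since $\log g$ is $1$-Lipschitz, $w\in\cW_\epsilon$. The quantity $\epsilon(w(m)-m)$ decreases from $e^{-1-d}$ to $-d$. Now~\eqref{eq:band} and~\eqref{eq:sd} give $V_s\le\psi(\tau)/\tau$.

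\textbf{Part (b).}
Let $\delta=2e^{-1/(320\gamma)}$. We claim that, for small $\gamma$ and every $d\in[0,1]$, some $w\in\cW_\epsilon$ satisfies
\begin{align}\label{eq:fine}
-d-\delta\le\gamma\,b_w\le e^{-1-d}.
\end{align}
Given the claim, repeat the preceding argument with $\tau=\rho\gamma$. It gives $V_s\le(\psi(\tau)+\delta)/\tau$ unless $1<d\le\tau$. In that case, use the weights for $d=1$. Since $1-s\le e^{-2}<C_\star=\psi(\tau)$, the same bound follows. Finally, $\delta\le e^{-c/\epsilon}$ for $\epsilon\le c$ if $c$ is small enough.

To prove the claim, let $a=e^{-1-d}$ and $w=v/\gamma$, where
\begin{align*}
v(m)=\min\{a(1+\gamma)^m,\ a+\gamma m\}.
\end{align*}
Since $a+d\ge1/e$, the inequality $ae^t\le a+t$ holds at both ends of $[0,d+\frac32]$, and by convexity throughout. So the first term attains the minimum whenever $\gamma m\le d+\frac32$. Wherever it does, $v(m+1)\le(1+\gamma)v(m)$. Elsewhere $v(m)>1$, so $v(m+1)\le v(m)+\gamma\le(1+\gamma)v(m)$. As $v$ is increasing, $w\in\cW_\epsilon$. The upper bound in~\eqref{eq:fine} follows from $v(m)\le a+\gamma m$.

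For the lower bound, let $N\sim\Poi(\lambda)$ and $t=\gamma\lambda$. First suppose $t\le d+\frac54$. Exponential tilting gives
\begin{align*}
\E[v(N)]\ge ae^t\,\Pr\{\gamma\,\Poi((1+\gamma)\lambda)\le d+\tfrac32\}.
\end{align*}
For $\gamma\le1/18$ we have $(1+\gamma)t\le d+\frac{11}8$. The Chernoff bound $\Pr\{\Poi(\nu)\ge\nu+h\}\le e^{-h^2/(2(\nu+h))}$ then shows that the probability is at least $1-\delta/2$. Since $t-d\le ae^t\le2$, we obtain $\E[v(N)]\ge t-d-\delta$.

Now suppose $t>d+\frac54$. With $z=\gamma m-1-d$,
\begin{align*}
v(m)-\gamma m+d=\min\{e^z-1-z,\ a+d\}+O(\gamma),
\end{align*}
uniformly in $m$ and $d$. Indeed, $(1+\gamma)^m=e^{\gamma m}+O(\gamma)$ for $\gamma m\le6$, and for $\gamma m>6$ and small $\gamma$ both minima are attained by their second terms. The minimum on the right is non-negative, and is at least $1/128$ when $z\ge1/8$. By Chebyshev's inequality and monotonicity in $\lambda$, we have $\Pr\{\gamma N\ge d+\frac98\}\ge\frac12$ for small $\gamma$. Thus $\E[v(N)]-t+d\ge1/256-O(\gamma)\ge0$, which proves~\eqref{eq:fine}.

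\textbf{Part (c).}
Let $a=\min\{D_\epsilon/s,\ 1/(e^\epsilon+1)\}$ and $d=(1-(e^\epsilon+1)a)/2\ge0$. Take the oscillating weights
\begin{align*}
w(m)=m-d+(a+d)(-1)^m .
\end{align*}
Then $w(2j)=2j+a$ and $w(2j+1)=2j+e^\epsilon a$. This sequence is increasing, and its consecutive ratios are at most $\max\{e^\epsilon,(2+a)/(e^\epsilon a)\}$. Now $a\ge D_\epsilon\ge1/(2e^\epsilon+6)$, so $(e^{2\epsilon}-1)a\ge2$ for $\epsilon\ge2$. Hence $w\in\cW_\epsilon$.

The bias is $b_w(\lambda)=-d+(a+d)e^{-2\lambda}\in[-d,a]$. By construction, $sa\le D_\epsilon$. The Cauchy--Schwarz inequality gives
\begin{align*}
\frac{e^\epsilon+1}{s}+\frac2{1-s}\ge\frac1{D_\epsilon},
\end{align*}
so $(1-s)d\le D_\epsilon$ when $a=D_\epsilon/s$. Otherwise $d=0$. The result follows from~\eqref{eq:band}.

\subsection{Additional Proofs}\label{app:add}
\begin{lemma}\label{lm:one}
Let $\cA$ be $\epsilon$-DP.

(a) Let $R$ be a distribution on $[k]$ with $R(y)=0$, and let $\delta_y$ be the point mass at $y$. There is a function $f:\{0,\dots,n\}\to[0,1]$, with $f(m')\le e^\epsilon f(m)$ for $|m-m'|=1$, such that under every $P=(1-p)R+p\delta_y$,
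\begin{align*}
Q(y)=F(p):=\E[f(\Bin(n,p))].
\end{align*}

(b) If $\cA$ is $\alpha$-accurate, it can be replaced by an $\epsilon$-DP sampler for which $|Q(y)-P(y)|\le\alpha/g$ whenever $y$ is one of $g$ letters of equal probability under $P$.
\end{lemma}
\begin{IEEEproof}
(a) Draw $n$ records from $R$, order the positions uniformly at random, and overwrite the first $m$ of them by $y$. Let $f(m)$ be the probability that $\cA$ then outputs $y$. The datasets for $m$ and $m+1$ are neighbors. The dataset for $m$ has the law of $X^n$ given $N_y=m$.

(b) Relabel the alphabet by a uniformly random permutation, run $\cA$, and undo the relabeling. This preserves privacy and, by convexity, accuracy. The $g$ letters now have equal output probabilities, and their total output probability is within $\alpha$ of their mass under $P$.
\end{IEEEproof}

\begin{lemma}[cf.~\cite{rsss,bi}]\label{lm:hidden}
Suppose an $\epsilon$-DP, $\alpha$-accurate sampler on $n$ records exists. If $T\ge n\gamma$, $r\in[k-1]$, and $0\le t\le T/r$, then
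\begin{align*}
\alpha T\Big(\frac1r+\frac{e^t}{k-r}\Big)\ge t .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Symmetrize the sampler and put $p=t/T\le1/r$. Let $R$ give mass $p/(1-p)$ to each of the letters $2,\dots,r$, if any, and the rest to letter $k$. Apply Lemma~\ref{lm:one} with $y=1$. Under $R$, the $k-r$ letters $1,r+1,\dots,k-1$ have mass zero, so $f(0)\le\alpha/(k-r)$. Under $(1-p)R+p\delta_1$, the letters $1,\dots,r$ have mass $p$. Hence
\begin{align*}
p-\frac\alpha r\le F(p)\le f(0)(1+p\gamma)^n\le\frac{\alpha e^t}{k-r}.
\end{align*}
Multiplying by $T$ gives the claim.
\end{IEEEproof}

\begin{lemma}\label{lm:smooth}
Let $\zeta\in(0,1)$, $c_0=4/\gamma$, $\gamma'=(1-\zeta/2)\gamma$, and $\epsilon'=\log(1+\gamma')$. Suppose $w\in\cW_\epsilon$ and $J_s(w)<\infty$ for some $s>0$. Then there are $\beta\in(0,1-\zeta]$ and $\tilde w\in\cW_{\epsilon'}$ such that $\tilde w$ has bounded increments, $\tilde w(m)\ge\zeta m$, and
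\begin{align*}
\ell_s(b_{\tilde w}(\lambda))\le\ell_s(b_w(\beta\lambda))+\zeta c_0\quad\text{for all }\lambda\ge0 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
For $\lambda\ge\rho$, the measure with mass $\rho/\lambda$ at $\lambda$ and the rest at $0$ shows that $s\,b_w(\lambda)\le J_s(w)\lambda$. Since $\Pr\{\Poi(m)=m\}\ge1/(e\sqrt m)$ for $m\ge1$, it follows that $w(m)=O(m^{3/2})$.

Let $p=1-\zeta$ and $\hat w(m)=\E[w(B)]$, where $B\sim\Bin(m,p)$. Then $\hat w(m+1)=\E[\zeta w(B)+pw(B+1)]$. This lies between $\zeta+p/(1+\gamma)$ and $1+p\gamma$ times $\hat w(m)$. By convexity, the first factor is at least $1/(1+p\gamma)$. For $\xi\in(0,1)$, define
\begin{align*}
v(m)&=pm(1-\xi^m)+\zeta(m+c_0),\\
\tilde w(m)&=\xi^m\hat w(m)+v(m)\\
&=m+\zeta c_0+\xi^m(\hat w(m)-pm).
\end{align*}
Choose $\xi$ so close to $1$ that $(1+p\gamma)/\xi\le1+\gamma'$ and $1-\xi\le\zeta\min\{1,\gamma/4\}$. The first condition puts $\xi^m\hat w(m)$ in $\cW_{\epsilon'}$. The second gives
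\begin{align*}
0\le v(m+1)-v(m)&\le\zeta+(2m+1)(1-\xi)\\
&\le2\zeta+\gamma\zeta m/2\le\gamma'v(m).
\end{align*}
Thus $v$, and hence $\tilde w$, lies in $\cW_{\epsilon'}$. Clearly $\tilde w(m)\ge\zeta m$. The increments are bounded because $\xi^m(\hat w(m)-pm)$ is bounded.

Finally, tilting and thinning a Poisson variable give
\begin{align*}
b_{\tilde w}(\lambda)=\zeta c_0+e^{-(1-\xi)\lambda}\,b_w(p\xi\lambda).
\end{align*}
Since $\ell_s$ is non-negative, positively homogeneous, and $1$-Lipschitz, the claim holds with $\beta=p\xi$.
\end{IEEEproof}

\begin{thebibliography}{12}
\bibitem{roo} N.~Tasnim, A.~Gilani, L.~Sankar, and O.~Kosut, ``Reveal-or-obscure: A differentially private sampling algorithm for discrete distributions,'' arXiv:2504.14696, 2025.
\bibitem{bi} Y.~Bi, H.~Yang, J.~Cai, Z.~Li, Y.~Fang, and V.~D. Calhoun, ``Copying up to coincidence: Sharp prices of novelty and privacy in generative sampling,'' arXiv:2612.11857, 2026.
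\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Theory of Cryptography Conference}, 2006, pp. 265--284.
\bibitem{rsss} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, and M.~Swanberg, ``Differentially private sampling from distributions,'' in \emph{Advances in Neural Information Processing Systems}, vol.~34, 2021. Full version: arXiv:2211.08193.
\bibitem{cheu} A.~Cheu and D.~Nayak, ``Differentially private multi-sampling from distributions,'' arXiv:2412.10512, 2024.
\bibitem{ghazi} B.~Ghazi, X.~Hu, R.~Kumar, and P.~Manurangsi, ``On differentially private sampling from Gaussian and product distributions,'' in \emph{Advances in Neural Information Processing Systems}, vol.~36, 2023.
\bibitem{park} H.-Y. Park, S.~Asoodeh, and S.-H. Lee, ``Exactly minimax-optimal locally differentially private sampling,'' in \emph{Advances in Neural Information Processing Systems}, vol.~37, 2024.
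\bibitem{owen} G.~Owen, ``Multilinear extensions of games,'' \emph{Management Science}, vol.~18, no.~5, pp. 64--79, 1972.
\bibitem{mt} F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2007, pp. 94--103.
\bibitem{kb} R.~Koenker and G.~Bassett, ``Regression quantiles,'' \emph{Econometrica}, vol.~46, no.~1, pp. 33--50, 1978.
\bibitem{axelrod} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant, ``Sample amplification: Increasing dataset size even when learning is impossible,'' in \emph{International Conference on Machine Learning}, 2020, pp. 442--451.
\bibitem{fan} K.~Fan, ``Minimax theorems,'' \emph{Proceedings of the National Academy of Sciences}, vol.~39, no.~1, pp. 42--47, 1953.
\end{thebibliography}
\end{document}
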